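\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{An elementary proof of the Hindawi--Pomet--Rifford theorem\\ on mass transportation with LQ costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\maketitle

\begin{abstract}
Hindawi, Pomet and Rifford proved that, for the cost of a controllable linear quadratic problem, the optimal transport map exists, is unique, is a linear image of the gradient of a convex function, and is continuous under Caffarelli's hypotheses. We give a short, self-contained proof. The cost is handled by an orthogonal projection and one comparison of trajectories, with no maximum principle or Hamiltonian flow. Continuity comes from estimating the mass of one convex set in two ways, with no Monge--Amp\`ere theory. The non-controllable case follows with no further computation of the cost.
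\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on $\R^n$ and let $c:\R^n\times\R^n\to[0,+\infty]$ be a cost. A Borel map $S$ with $S_\sharp\mu_0=\mu_1$ is a \emph{transport map}. It is \emph{optimal} if no other transport map gives a smaller value to
\[
\cost_c(S)=\int c(x,S(x))\,d\mu_0(x).
\]
We identify maps that agree $\mu_0$-almost everywhere. For $c=\frac12|x-y|^2$, Brenier \cite{Br} showed that the optimal map is the gradient of a convex function. Caffarelli \cite{Ca2} proved its interior continuity when the target is convex and the densities are bounded above and below.

The costs considered here come from a control system and a Lagrangian
\begin{equation}\label{system}
\dot z=Az+Bu,\qquad L(z,u)=\tfrac12\ip{z}{Wz}+\tfrac12\ip{u}{Uu},
\end{equation}
where $z\in\R^n$, $u\in\R^m$, and $W\ge0$ and $U>0$ are symmetric. A \emph{trajectory} is a solution $\gamma=(z,u)$ on $[0,1]$ with $u\in L^2$. Its action and the \emph{LQ cost} are
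\[
I(\gamma)=\int_0^1L(z,u)\,dt,\qquad
c(x,y)=\inf\{I(\gamma): z(0)=x,\ z(1)=y\},
\]
with $\inf\emptyset=+\infty$. Hindawi, Pomet and Rifford \cite{HPR} extended the theorems of Brenier and Caffarelli to these costs; existence and uniqueness also follow from work of Agrachev and Lee \cite{AL}. Our purpose is to prove the results of \cite{HPR} more simply.

The proof in \cite{HPR} computes $c$ from the Pontryagin maximum principle and the blocks of the Hamiltonian flow. It then quotes Kantorovich duality and Caffarelli's regularity theorem. Chen, Georgiou and Pavon \cite{CGP} reduce the problem directly to Brenier's theorem by a linear change of variables, for $W=0$, where the Gramian gives $c$ explicitly. Rizzi and Schiavoni Piazza \cite{RS} allow indefinite $W$. They compute $c$ from the forward and backward Hamiltonian flows, and they too quote Caffarelli for continuity.

We keep the linear change of variables and replace the two substantial steps. First, $c$ need not be computed. It is a quadratic form by orthogonal projection. Its mixed term is non-degenerate because a trajectory that starts from the origin can always be made cheaper by moving its starting point and letting it drift for a short time. Second, continuity has a direct proof of about a page. That proof uses the mass comparison of Jhaveri and Savin \cite{JS}, but needs no strict convexity, localization theorem or John normalization. The resulting proof of the main theorem quotes no result from optimal control, optimal transport or partial differential equations.

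Section~\ref{results} contains the statements, and Section~\ref{prelim} proves the two facts we need about Euclidean transport. The theorems are proved in Sections~\ref{proof1} and~\ref{proof2}. The examples of Section~\ref{examples} show that continuity can fail on the boundary of the support. Section~\ref{comments} compares the argument with earlier ones.

\section{Main results}\label{results}

\subsection{Preliminaries on linear systems}

The system is \emph{controllable} if any $x$ can be joined to any $y$ by a trajectory. For the main theorem this definition is all we need.

For the non-controllable case we recall Kalman's decomposition \cite[Chapter~3]{So}. Let $d$ be the rank of $(B,AB,\dots,A^{n-1}B)$; controllability means $d=n$. In suitable linear coordinates $z=(z_1,z_2)\in\R^d\times\R^{n-d}$ the system reads
\begin{equation}\label{kalman}
\dot z_1=A_1z_1+A_3z_2+B_1u,\qquad \dot z_2=A_2z_2,
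\end{equation}
with $(A_1,B_1)$ controllable. Thus $c(x,y)<\infty$ exactly when $y_2=e^{A_2}x_2$. We write $\pi_2(x)=x_2$.

\subsection{The controllable case}

Call a measure \emph{non-degenerate} if it has a density that lies between two positive constants on its support. The following is the main theorem of \cite{HPR}.

\begin{theorem}\label{THM1}
Suppose that \eqref{system} is controllable.
\begin{enumerate}
\item[(a)] There are symmetric positive definite matrices $D,F$ and an invertible matrix $E$ with
\begin{equation}\label{form}
c(x,y)=\tfrac12\ip{x}{Dx}-\ip{x}{Ey}+\tfrac12\ip{y}{Fy}\qquad\text{for all }x,y\in\R^n.
\end{equation}
\item[(b)] Let $\mu_0,\mu_1$ be compactly supported probability measures, with $\mu_0$ absolutely continuous. There is exactly one optimal transport map $T$. A transport map is optimal if and only if it equals $E^{-1}\nabla\varphi$ $\mu_0$-almost everywhere for some convex $\varphi:\R^n\to\R$.
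\item[(c)] If moreover $\mu_0,\mu_1$ are non-degenerate and $\supp\mu_1$ is convex, then $T$ is continuous in the interior of $\supp\mu_0$.
\end{enumerate}
\end{theorem}

In \cite{HPR}, part (c) also assumes that $\supp\mu_0$ is connected, which we do not need. The set on which $T$ is continuous is not named there. The regularity theorem invoked for it, \cite[Theorem~12.50(i)]{Vi}, is an interior result, and Section~\ref{ex1} shows that continuity on the closed support is false in general.

\subsection{The non-controllable case}

\begin{theorem}\label{THM2}
Let $d<n$, and let $\mu_0,\mu_1$ be compactly supported probability measures with densities $f_0,f_1$. A transport map of finite cost exists if and only if
\begin{equation}\label{compat}
(\pi_2)_\sharp\mu_1=(e^{A_2}\pi_2)_\sharp\mu_0 .
\end{equation}
In that case there is exactly one optimal transport map $T$. If moreover both measures are non-degenerate, both supports are convex, and each density is continuous on its support, then $T$ is continuous in the interior of $\supp\mu_0$.
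\end{theorem}

This is the second theorem of \cite{HPR}, where continuity of the densities is assumed throughout. Again the word ``interior'' cannot be dropped (Section~\ref{ex2}).

\section{Preliminaries in optimal transport theory}\label{prelim}

We use the following textbook facts about a convex function $\varphi:\R^n\to\R$. It is locally Lipschitz and differentiable almost everywhere. It is differentiable at $x$ exactly when the subdifferential $\partial\varphi(x)$ is a single point, and it is $C^1$ on any open set where it is differentiable. Its Legendre transform $\varphi^*(y)=\sup_x(\ip xy-\varphi(x))$ is convex and lower semicontinuous, and
\begin{equation}\label{fenchel}
\varphi(x)+\varphi^*(y)\ge\ip xy,\quad\text{with equality if and only if }y\in\partial\varphi(x).
\end{equation}
Consequently
\begin{equation}\label{sub}
y=\nabla\varphi(x)\quad\Longrightarrow\quad \ip{x}{z-y}\le\varphi^*(z)-\varphi^*(y)\quad\text{for all }z.
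\end{equation}

In this section $\mu,\nu$ are compactly supported probability measures and $\mu$ is absolutely continuous. A \emph{potential} is a convex $\varphi:\R^n\to\R$ with $(\nabla\varphi)_\sharp\mu=\nu$.

The first proposition is Brenier's theorem. We include Gangbo's proof \cite{Ga} for completeness. Fix a compact set $K\supset\supp\nu$ and $R$ with $|x|\le R$ on $\supp\mu$. For $v\in C(K)$ put
\[
v^*(x)=\max_{y\in K}\bigl(\ip xy-v(y)\bigr),\qquad J(v)=\int v^*d\mu+\int v\,d\nu .
\]
Let $\mathcal V$ be the set of $R$-Lipschitz functions on $K$ with minimum $0$. It is compact in $C(K)$ and $J$ is continuous, so $J$ has a minimizer on $\mathcal V$.

\begin{proposition}\label{brenier}
If $v$ minimizes $J$ on $\mathcal V$, then $v^*$ is a potential. For any potential $\varphi$, the map $\nabla\varphi$ is the unique maximizer of $\int\ip{x}{S(x)}\,d\mu$ subject to $S_\sharp\mu=\nu$.
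\end{proposition}

\begin{proof}
For $w\in C(K)$, the $R$-Lipschitz function $\tilde w(y)=\max_{|x|\le R}(\ip xy-w^*(x))$ satisfies $\tilde w\le w$ on $K$ and $\tilde w^*\le w^*$ on $\supp\mu$. Adding a constant does not change $J$, so $v$ minimizes $J$ on all of $C(K)$.

Let $h\in C(K)$, let $v^*$ be differentiable at $x$, and let $y_t$ attain the maximum defining $(v+th)^*(x)$. Every maximizer for $t=0$ is a subgradient of $v^*$ at $x$. Hence $y_0=\nabla v^*(x)$, and $y_t\to y_0$ as $t\to0$ by compactness. Also
\[
-t\,h(y_0)\le (v+th)^*(x)-v^*(x)\le -t\,h(y_t).
\]
Dominated convergence gives $0=\frac{d}{dt}\big|_{t=0}J(v+th)=\int h\,d\nu-\int h(\nabla v^*)\,d\mu$. So $v^*$ is a potential.

Now let $\varphi$ be any potential. Then $\varphi^*\in L^1(\nu)$, because $\varphi^*(\nabla\varphi)=\ip{x}{\nabla\varphi}-\varphi$ is bounded on $\supp\mu$. If $S_\sharp\mu=\nu$, then by \eqref{fenchel}
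\[
\int\ip{x}{S}\,d\mu\le\int\varphi\,d\mu+\int\varphi^*d\nu=\int\ip{x}{\nabla\varphi}\,d\mu,
\]
with equality only if $S=\nabla\varphi$ $\mu$-almost everywhere.
\end{proof}

The second proposition is the $C^1$ part of Caffarelli's theorem. We write $|Q|$ for the Lebesgue measure of a set $Q$.

\begin{proposition}\label{C1}
If $\mu,\nu$ are non-degenerate and $\supp\nu$ is convex, then every potential $\varphi$ is $C^1$ in the interior of $\supp\mu$.
\end{proposition}

\begin{proof}
Let $x_0$ be an interior point and take $K=\supp\nu$. By Proposition~\ref{brenier}, any two potentials have the same gradient almost everywhere near $x_0$, so they differ there by a constant. We may therefore assume that $\varphi$ is a maximum of affine functions with slopes in $K$. Normalize so that $x_0=0$ and $\varphi(0)=0$. Then $\varphi^*\ge0$. Also $\varphi(x)\le\max_{y\in K}\ip xy$, so $\varphi^*=+\infty$ outside the convex set $K$. Thus the sets $\{\varphi^*\le\eps\}$ are compact convex subsets of $K$, and they decrease to $\{\varphi^*=0\}=\partial\varphi(0)$ as $\eps\downarrow0$.

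Choose $r,R,\lambda>0$ so that $\{|x|<2r\}\subset\supp\mu\subset\{|x|\le R\}$ and both densities lie in $[\lambda,1/\lambda]$ on their supports. Fix
\[
M>\max\{4(n+1),\,R/r\}\quad\text{and an integer}\quad N>(2M)^n\lambda^{-4}.
\]

Suppose that $\partial\varphi(0)$ is not a single point. Choose a vector $e$ such that $\ip{e}{\cdot}$ has oscillation $1$ on $\partial\varphi(0)$, and let $y_0\in\partial\varphi(0)$ be a point where it is largest. Fix $\eps>0$ so small that $N\eps|e|\le r$ and
\[
\ip{e}{z-y_0}\le\frac1{2N}\qquad\text{for all }z\in Z:=\{\varphi^*\le\eps\}.
\]
The width $\|x\|=\max_{z,z'\in Z}\ip{x}{z-z'}$ is a seminorm, and $\|e\|\ge1$. We compare $\nu(Z)$ with the volume of the bounded open neighbourhood of the origin
\[
Q=\{x:\ |x|<r,\ \|x\|<\eps/2\}.
\]

\emph{Lower bound.} The translates $Q+k\eps e$, $k=1,\dots,N$, lie in $\supp\mu$, and they are disjoint because $\|\eps e\|\ge\eps$. Any $x$ in one of them satisfies
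\begin{equation}\label{polar}
\ip{x}{z-y_0}<\frac\eps2+\frac{k\eps}{2N}\le\eps\qquad\text{for all }z\in Z.
\end{equation}
We claim that $y=\nabla\varphi(x)$, when it exists, lies in $Z$. By \eqref{sub}, $a:=\ip{x}{y-y_0}\ge\varphi^*(y)$. If $a>\eps$, the point $z=y_0+\frac\eps a(y-y_0)$ lies in $Z$ by convexity of $\varphi^*$, and it violates \eqref{polar}. So $\varphi^*(y)\le a\le\eps$, as claimed. Hence
\begin{equation}\label{lower}
\nu(Z)\ge\lambda N|Q|>0.
\end{equation}

\emph{Upper bound.} Since $|Z|>0$, there is a point $b\in Z$ such that
\begin{equation}\label{centre}
b-\tfrac1n(z-b)\in Z\qquad\text{for all }z\in Z.
\end{equation}
Indeed, let $b$ be the centroid of a simplex of maximal volume in $Z$, with vertices $z_0,\dots,z_n$. By maximality the barycentric coordinates $\theta_i$ of any $z\in Z$ are at most $1$, so $b-\frac1n(z-b)=\sum_i\frac{1-\theta_i}{n}z_i$ is a convex combination.

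Let $Z'=\frac12(b+Z)\subset Z$, and suppose that $x\in\supp\mu$ and $y=\nabla\varphi(x)\in Z'$. For $z\in Z$ the point $y+\frac12(z-b)$ lies in $Z$, so \eqref{sub} gives $\ip{x}{z-b}\le2\eps$. Applied to the point \eqref{centre}, this gives $\ip{x}{b-z}\le2n\eps$. Hence $\|x\|\le2(n+1)\eps$, and $x\in MQ$. Since $|Z|=2^n|Z'|$, we obtain
\[
\nu(Z)\le2^n\lambda^{-2}\nu(Z')\le2^n\lambda^{-2}\mu(MQ)\le(2M)^n\lambda^{-3}|Q|.
\]
With \eqref{lower}, this contradicts the choice of $N$.
\end{proof}

\section{Proof of Theorem \ref{THM1}}\label{proof1}

\emph{The cost is a quadratic form.} This step does not use controllability. The trajectories form a vector space, on which $I$ is a non-negative quadratic form. Those with $z(0)=z(1)=0$ form a Hilbert space $H$ with squared norm $I$: their controls make up a closed subspace of $L^2$, on which $I$ is comparable to $\int_0^1|u|^2$. By the Riesz theorem every trajectory $\gamma$ has a unique $I$-orthogonal projection $P\gamma\in H$, and
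\[
I(\gamma)=I(\gamma-P\gamma)+I(P\gamma).
\]
The linear map $\gamma\mapsto\gamma-P\gamma$ preserves endpoints and vanishes on $H$. So $\gamma-P\gamma$ is a linear function of the endpoints $(x,y)$ alone, and it minimizes $I$ among trajectories with those endpoints. Thus $c$ is a quadratic form on the subspace where it is finite, and the infimum is attained there.

Under controllability this gives \eqref{form}, with $D,F$ symmetric. If $c(x,y)=0$, the minimizing control vanishes and $y=e^Ax$. Hence $c(x,0)>0$ and $c(0,x)>0$ for $x\ne0$, so $D$ and $F$ are positive definite.

\medskip
\emph{The matrix $E$ is invertible.} Let $y\ne0$, and let $(z,u)$ be minimizing from $0$ to $y$. Put $a(t)=\int_0^t|u|^2$. Then $a(1)>0$; let $t_0<1$ be the last zero of $a$. For $t>t_0$, the Cauchy--Schwarz inequality gives
\[
|z(t)|^2=\Bigl|\int_{t_0}^te^{(t-s)A}Bu(s)\,ds\Bigr|^2\le C(t-t_0)\,a(t).
\]
On $[0,t]$, replace the trajectory by the uncontrolled motion $s\mapsto e^{(s-t)A}z(t)$, which starts at $x=e^{-tA}z(t)$. The action removed is at least $\kappa a(t)$, where $2\kappa>0$ is the least eigenvalue of $U$. The action added is at most $C'|z(t)|^2$. The constants do not depend on $t$, so for $t$ close to $t_0$,
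\[
c(x,y)\le c(0,y)-\bigl(\kappa-CC'(t-t_0)\bigr)a(t)<c(0,y).
\]
By \eqref{form} this says $\ip{x}{Ey}>\frac12\ip{x}{Dx}\ge0$. So $Ey\neq0$, and (a) is proved.

\medskip
\emph{The transport map.} Put $\mu=\mu_0$ and $\nu=E_\sharp\mu_1$. A map $S$ is a transport map exactly when $ES$ pushes $\mu$ to $\nu$, and then
\[
\cost_c(S)=\tfrac12\int\ip{x}{Dx}\,d\mu_0+\tfrac12\int\ip{y}{Fy}\,d\mu_1-\int\ip{x}{ES(x)}\,d\mu_0 .
\]
Only the last term depends on $S$, so (b) follows from Proposition~\ref{brenier}. An invertible linear map preserves non-degeneracy and convexity of the support, so (c) follows from Proposition~\ref{C1}. \qed

\section{Proof of Theorem \ref{THM2}}\label{proof2}

If $d=0$, the only map of finite cost is $e^A$, and \eqref{compat} says that it is a transport map. Let $d\ge1$.

\medskip
\emph{Reduction.} The pairs of finite cost are $x=(\xi,s)$, $y=(\eta,e^{A_2}s)$. By the first step of Section~\ref{proof1}, $c$ is a quadratic form in $(\xi,\eta,s)$. Since $s$ can be read from either $x$ or $y$, on these pairs
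\[
c(x,y)=\alpha(x)+\beta(y)-\ip{\xi}{E\eta}
\]
for some quadratic forms $\alpha,\beta$ and a $d\times d$ matrix $E$. For $s=0$ this is an LQ cost of the controllable pair $(A_1,B_1)$, so $E$ is invertible.

Let $\Lambda(y_1,y_2)=(Ey_1,e^{-A_2}y_2)$ and $\nu=\Lambda_\sharp\mu_1$. A transport map $S$ has finite cost exactly when $\Lambda S$ has the form $(\xi,s)\mapsto(\sigma(\xi,s),s)$, and then
\begin{equation}\label{fibre}
\cost_c(S)=\int\alpha\,d\mu_0+\int\beta\,d\mu_1-\int\ip{\xi}{\sigma(\xi,s)}\,d\mu_0 .
\end{equation}
Condition \eqref{compat} says that $\mu_0$ and $\nu$ have the same $s$-marginal, so it is necessary. Assume it from now on.

\medskip
\emph{Existence and uniqueness.} Take Borel densities $f_0$ of $\mu_0$ and $g$ of $\nu$ that vanish off the supports. The Borel set $G$ of those $s$ for which $f_0(\cdot,s)$ and $g(\cdot,s)$ have the same finite positive integral carries the common marginal. For $s\in G$, normalize these two functions to probability measures $\mu^s,\nu^s$ on $\R^d$. By Fubini's theorem, $(\sigma,s)$ pushes $\mu_0$ to $\nu$ if and only if $\sigma(\cdot,s)_\sharp\mu^s=\nu^s$ for almost every $s\in G$.

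Use the same $K$, $R$ and $\mathcal V$ for all the pairs $(\mu^s,\nu^s)$. The corresponding functional $J_s(v)$ is Borel in $s$ and continuous in $v$, and $\mathcal V$ is a compact metric space. Under these conditions the measurable maximum theorem \cite[Theorem~18.19]{AB} provides a Borel choice $s\mapsto v_s$ of minimizers. Let $\sigma(\xi,s)$ be the vector of right partial derivatives of $v_s^*$ at $\xi$; this is a Borel map. By Proposition~\ref{brenier}, $\sigma(\cdot,s)$ pushes $\mu^s$ to $\nu^s$, and it is the only such map that maximizes $\int\ip\xi\sigma\,d\mu^s$. Integrating in $s$ and using \eqref{fibre}, we see that $T=\Lambda^{-1}(\sigma,s)$ is the unique optimal transport map.

\medskip
\emph{Continuity.} Under the additional hypotheses, $X=\supp\mu_0$ and $\supp\nu$ are convex bodies with the same projection under $\pi_2$. Let $\Omega$ be the interior of this projection. For $s\in\Omega$ the plane $\R^d\times\{s\}$ meets the interior of $X$. So the slice $X_s$ is a convex body in $\R^d$ whose interior points are interior to $X$, and $f_0$ is continuous at $(\xi,s)$ for every $\xi$ outside the null set $\partial X_s$. By dominated convergence, $s\mapsto f_0(\cdot,s)$ is continuous from $\Omega$ to $L^1$. The same holds for $g$. It follows that $\Omega\subset G$ and that $J_s(v)$ is continuous on $\Omega\times\mathcal V$. By Proposition~\ref{C1}, $v_s^*$ is $C^1$ in the interior of $X_s$ for every $s\in\Omega$.

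Let $(\xi_k,s_k)\to(\xi,s)$ in the interior of $X$, and let $p$ be a cluster point of the bounded sequence $\sigma(\xi_k,s_k)$. Along a subsequence, $\sigma(\xi_k,s_k)\to p$ and $v_{s_k}\to v$ in $\mathcal V$. Then $v$ minimizes $J_s$. Also $v_{s_k}^*\to v^*$ uniformly, so $p\in\partial v^*(\xi)$. By Proposition~\ref{brenier}, $v^*-v_s^*$ is constant near $\xi$. Hence $p=\sigma(\xi,s)$, and $T$ is continuous at $(\xi,s)$. \qed

\section{Examples}\label{examples}

These examples are not used in the proofs. They show that the continuity statements have to be read in the interior.

\subsection{The boundary in the controllable case}\label{ex1}

Take $n=3$, $A=W=0$ and $B=U=I_3$, so that $c=\frac12|x-y|^2$. We invert the gradient of Pogorelov's function (see \cite[Remark~1.3]{FJ})
\[
v(y',t)=|y'|^{4/3}(1+t^2)\quad\text{on}\quad K=\{(y',t)\in\R^2\times\R:\ |y'|\le1,\ |t|\le\tfrac13\}.
\]
This function is $C^1$. Off the axis $\{y'=0\}$ its Hessian is positive definite, with determinant $\frac{32}{27}(1+t^2)(1-7t^2)$, which lies between two positive constants. So $v$ is convex, and $\nabla v$ is an injective local diffeomorphism off the axis. On the axis $\nabla v=0$.

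Let $\mu_1$ be uniform on $K$ and let $\mu_0=(\nabla v)_\sharp\mu_1$. Both measures are non-degenerate, $K$ is convex, and $\supp\mu_0=\nabla v(K)$ is connected. The optimal map is $T=\nabla v^*=(\nabla v)^{-1}$. Fix $|t|<\frac13$ and let $y'\to0$ with $y'\neq0$. The points $\nabla v(y',t)$ are interior to $\supp\mu_0$ and tend to $0$, while their images under $T$ tend to $(0,t)$. Since $T$ is continuous near each of these points and $t$ is arbitrary, no representative of $T$ is continuous at $0\in\supp\mu_0$.

\subsection{The boundary in the non-controllable case}\label{ex2}

Take $n=3$, $A=W=0$, $U=I_2$ and $Bu=(u,0)$, so that $d=2$. Let $\mu_0$ and $\mu_1$ be uniform on the convex bodies
\[
\{0\le s\le1,\ |\xi_1|\le\sqrt s,\ |\xi_2|\le\sqrt s\}\quad\text{and}\quad\{0\le s\le1,\ |\eta_1|\le1,\ |\eta_2|\le s\}.
\]
Both slices at height $s$ have area $4s$, so \eqref{compat} holds. The transport map $T(\xi,s)=(\xi_1/\sqrt s,\ \xi_2\sqrt s,\ s)$ is the gradient of a convex function on each slice, so it is optimal. It has no limit at the origin.

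\section{Final comments}\label{comments}

A reader who takes the theorems of Brenier and Caffarelli as known needs only Section~\ref{proof1} for Theorem~\ref{THM1}. That section replaces the Hamiltonian computations of \cite[Section~4]{HPR} and, for $W\ge0$, of \cite[Section~2]{RS}. It also removes the second, inhomogeneous computation in \cite[Section~5]{HPR}. Treating an LQ problem as a projection in Hilbert space is classical \cite{Lu}, and the reduction to the Euclidean cost appears in \cite{HPR,CGP}. We do not know an earlier source for the comparison that proves $E$ invertible.

The closest precedents for the proof of Proposition~\ref{C1} are \cite[Lemma~3.2]{JS}, for two convex domains, and the work of Figalli and Jhaveri \cite{FJ}, for a convex target. The idea of comparing a section with its half-size copy, and packing disjoint sets into its image under the subdifferential, is theirs. The inclusion behind \eqref{lower} is Alexandrov's cone argument in polar form (compare \cite{JM}), and \eqref{centre} is a classical fact that goes back to Minkowski and Radon.

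What differs is the set to which these ideas are applied. Following Caffarelli \cite{Ca1,Ca2}, the proof in \cite{FJ} first shows that $\varphi$ is strictly convex, by a case analysis of the exposed points of a contact set. It then proves differentiability with a second family of tilted, normalized sections. We use one untilted sublevel set of $\varphi^*$. It is automatically compact and contained in the target. Cutting $Q$ off by a small ball keeps the translates inside the source, whatever the shape of the source, and costs only the condition $M>R/r$. The strict convexity step, the case analysis and the normalization are then unnecessary.

The longer methods give information that is not part of the two theorems and that we have not recovered. The Hamiltonian flow gives formulas for $D,E,F$ and applies to indefinite $W$ before the first conjugate time \cite{RS}. Caffarelli's theory gives strict convexity of the potential and H\"older estimates.

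\end{document}
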